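\documentclass[10pt]{article}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{Thm}{Theorem}
\newtheorem{Lem}{Lemma}
\newtheorem{Coro}{Corollary}
\theoremstyle{definition}
\newtheorem{Algo}{Algorithm}
\newtheorem{Rem}{Remark}
\newtheorem{Example}{Example}

\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\X}{\mathcal X}
\newcommand{\F}{\mathcal F}
\newcommand{\Law}{\mathcal L}
\newcommand{\dd}{{\rm d}}
\newcommand{\one}{\mathbf 1}
\newcommand{\TV}[1]{\left\|#1\right\|_{\rm TV}}
\newcommand{\hpi}{\widehat\pi_{Y,n}}
\newcommand{\hth}{\widehat\theta}

\begin{document}\sloppy

\title{Short Proofs of the Convergence Rates of Two Adaptive Markov Chain Monte Carlo Algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Atchad\'e and Wang proved that Importance Resampling MCMC converges at rate $O(n^{-1})$, and interacting tempering at rate $O(n^{-1/2})$. We derive each rate from a one-step recursion for the total variation distance. For interacting tempering, a maximal coupling and the Cauchy--Schwarz inequality replace the empirical process theory of the original proof. The result is also stronger: it holds in total variation, needs only a mean square bound on the auxiliary chain, and uses no continuity or tail condition.

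\medskip\noindent{\it MSC2020 subject classifications:} Primary 65C05, 65C40; Secondary 60J05.
\end{abstract}

\section{Introduction}

A Markov Chain Monte Carlo (MCMC) sampler for a multimodal distribution $\pi$ may stay near one mode for a long time. One remedy is to run an auxiliary chain for an easier distribution $\pi_Y$, and to let the main chain $\{X_n\}$ occasionally jump to a point that the auxiliary chain has visited. {\it Importance Resampling MCMC} (IRMCMC) \cite{A09} corrects for the difference between $\pi_Y$ and $\pi$ by weighting these points. {\it Interacting tempering} (IT), which derives from the Equi-Energy sampler \cite{KZW}, uses an accept--reject step instead.

For the asymptotic theory of these algorithms, see for example \cite{AJDD,FMP,FMPV}. Rates for the law of $X_n$ were obtained by Atchad\'e and Wang \cite{AW}, and we know of no other proof of their theorems. Related quantitative work has different aims. Pillai and Smith \cite{PS} proved concentration bounds for the Equi-Energy sampler under Wasserstein curvature conditions, and Barta \cite{B} showed by coupling that IT on a finite space forgets its starting point quickly.

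We reprove the three theorems of \cite{AW}, keeping their numbering. The main simplification concerns IT (Theorem~\ref{thm:IT}). The difficulty there is that $X_n$ and the random kernel that moves it depend on the same auxiliary sample. In \cite{AW} this is handled by bounding the error of the kernel uniformly over all states, which takes a sub-Gaussian hypothesis, a separability argument, packing numbers and a chaining inequality. We instead replace $X_n$ by a variable $X^*$ of law exactly $\pi$, and let the contraction of the random kernel pay for the replacement. With $w=\pi/\pi_Y$, the error of the kernel at $x$ is at most $w(x)^{-1/2}$ times a random variable that does not involve $x$. Since $\E[1/w(X^*)]\le1$, the Cauchy--Schwarz inequality then applies whatever the dependence.

For IRMCMC (Theorem~\ref{thm:IR}), a recursion replaces the regeneration times of \cite{AW}, and one fixed function replaces their family of Poisson equations. Their total variation bound is recovered as stated. Their accompanying mean square bound is recovered with one numerical coefficient corrected: Example~\ref{ex:constant} shows that the printed value is too small.

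Several ingredients are borrowed. The proof of Lemma~\ref{lem:IS} condenses that of \cite[Lemma 1]{AW}; see \cite{APSS} for independent samples. The function $g$ in Section~\ref{sec:proofs} and the use of a martingale also come from \cite{AW}. Splitting an error into a contraction term and a one-step term is standard in the perturbation theory of Markov chains \cite{M,RS}. The minorization in Section~\ref{sec:IT} is the usual one for the independence sampler \cite{MT}, and Barta's coupling uses a similar bound for empirical proposals. Studying that sampler through the level sets of $w$ goes back at least to Liu \cite{L}. No result of these papers is assumed.

After fixing notation, we treat IRMCMC in Section~\ref{sec:IR} and IT in Section~\ref{sec:IT}. The two sections can be read independently.

\subsection{Notation}

Let $\pi$ and $\pi_Y$ be probability measures on a Polish space $\X$. All sets and functions are Borel. As in \cite{AW}, we assume throughout that $\pi(\dd x)=w(x)\pi_Y(\dd x)$ with $w\ge0$ and $W:=|w|_\infty<\infty$. Since $\pi_Y(w)=1$, we have $W\ge1$. Fix $\epsilon\in(0,1)$ and a Markov kernel $P$ with $\pi P=\pi$.

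The main chain $\{X_n\}_{n\ge0}$ and the auxiliary chain $\{Y_n\}_{n\ge0}$ are adapted to a filtration $\{\F_n\}$. As in \cite{AW}, the auxiliary chain need not be Markov. Write $\Law_{X_n}$ for the law of $X_n$. The quantity to be bounded is
\[
d_n:=\TV{\Law_{X_n}-\pi},
\]
where $\TV{\mu-\nu}=\sup_A(\mu(A)-\nu(A))=\frac12\sup_{|f|_\infty\le1}|\mu(f)-\nu(f)|$. Let $\|\cdot\|_2$ be the norm of $L^2(\PP)$. For $n\ge1$ put $\hpi=\frac1n\sum_{i=1}^n\delta_{Y_i}$ and
\[
\Delta_n=\hpi-\pi_Y,\qquad b_n=\sup_{|f|_\infty\le1}|\E\Delta_n(f)|,\qquad s_n=\sup_{|f|_\infty\le1}\|\Delta_n(f)\|_2 .
\]
The letter $C$ stands for finite constants independent of $n$ and of the test function.

We record two elementary facts. As $\Delta_n$ vanishes on constants, a nonrandom function $h$ with values in an interval of length $2a$ satisfies
\begin{equation}\label{eq:range}
|\E\Delta_n(h)|\le ab_n,\qquad \|\Delta_n(h)\|_2\le as_n .
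\end{equation}
As $n/k\le n-k+1$ for $1\le k\le n$, we have for $\rho\in(0,1)$ and $a\in(0,1]$
\begin{equation}\label{eq:geom}
\sum_{k=1}^{n-1}\rho^{n-1-k}k^{-a}\le n^{-a}\sum_{j\ge0}(j+2)\rho^j=Cn^{-a}.
\end{equation}

\section{Importance Resampling MCMC}\label{sec:IR}

\begin{Algo}[IRMCMC]\label{algo:IR}
Start from any $X_0$ and $Y_0$. Given $\F_n$, draw $X_{n+1}$ from
\[
(1-\epsilon)P(X_n,\cdot)+\epsilon\hth_n,\qquad\text{where}\quad
\hth_n=\frac{\sum_{i=1}^nw(Y_i)\delta_{Y_i}}{\sum_{i=1}^nw(Y_i)}.
\]
When the denominator is zero, in particular for $n=0$, take $\hth_n=\delta_{Y_0}$.
\end{Algo}

\subsection{Convergence rate of IRMCMC}

Put $B_n=Wb_n+W^2s_n^2$ for $n\ge1$. We first control the resampling distribution.

\begin{Lem}\label{lem:IS}
For $n\ge1$ and $|f|_\infty\le1$,
\[
\|\hth_n(f)-\pi(f)\|_2\le\sqrt2\,Ws_n\qquad\text{and}\qquad|\E\hth_n(f)-\pi(f)|\le B_n .
\]
\end{Lem}

\begin{Thm}\label{thm:IR}
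For Algorithm~\ref{algo:IR}, every $n\ge1$ and every bounded $f$,
\begin{gather}
d_n\le(1-\epsilon)^{n-1}+\epsilon\sum_{k=1}^{n-1}(1-\epsilon)^{n-1-k}B_k,\label{eq:IRtv}\\
\Big\|\sum_{k=1}^n(f(X_k)-\pi(f))\Big\|_2\le|f|_\infty\Big(\frac{2+\sqrt n}{\epsilon}+\sqrt2\,W\sum_{k=1}^{n-1}s_k\Big).\label{eq:IRl2}
\end{gather}
\end{Thm}

Both statements are proved in Section~\ref{sec:proofs}.

\begin{Rem}
Set $B_0=B_{-1}=1$. The right side of \eqref{eq:IRtv} is at most $\sum_{\ell=0}^n(1-\epsilon)^{n-\ell}B_{\ell-1}$, which is the bound in \cite[Theorem 1]{AW}. Next, $Ws_k\le\sqrt{B_k}$ and $(a+b+c)^2\le20a^2+20b^2+\frac{10}9c^2$. So for $|f|_\infty\le1$, \eqref{eq:IRl2} gives
\begin{equation}\label{eq:squared}
\E\Big[\frac1{\sqrt n}\sum_{k=1}^n(f(X_k)-\pi(f))\Big]^2\le\frac{80}{\epsilon^2n}+\frac{20}{\epsilon^2}+\frac{20}9\Big(\frac1{\sqrt n}\sum_{k=0}^{n-1}\sqrt{B_k}\Big)^2 .
\end{equation}
In \cite{AW} the three coefficients are printed as $80$, $64$ and $1$. The last one cannot be $1$; see Section~\ref{sec:example}. This affects none of the rates.
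\end{Rem}

The following is Assumption A1 of \cite{AW}.
\begin{itemize}
\item[\bf H1] $b_n+s_n^2\le C/n$ for all $n\ge1$.
\end{itemize}

\begin{Coro}\label{cor:IR}
Under H1, $d_n\le C/n$, and for every bounded $f$,
\[
\E\Big[\frac1{\sqrt n}\sum_{k=1}^n(f(X_k)-\pi(f))\Big]^2\le C|f|_\infty^2 .
\]
\end{Coro}
\begin{proof}
Use \eqref{eq:geom} in \eqref{eq:IRtv}, and $\sum_{k\le n}k^{-1/2}\le2\sqrt n$ in \eqref{eq:IRl2}.
\end{proof}

\subsection{Proofs of Lemma~\ref{lem:IS} and Theorem~\ref{thm:IR}}\label{sec:proofs}

\begin{proof}[Proof of Lemma~\ref{lem:IS}]
Let $T=\hth_n(f)$ and $m=\pi(f)$, both in $[-1,1]$, and let $G(t)=\Delta_n(w(f-t))$. For fixed $t\in[-1,1]$, the function $w(f-t)$ takes values in $[-W(1+t),W(1-t)]$, so \eqref{eq:range} applies to it with $a=W$. Since $\hpi(w(f-T))=0$ and $\pi_Y(w(f-T))=m-T$,
\[
T-m=G(T)=G(m)-(T-m)\Delta_n(w).
\]
As $G$ is affine, the first equality gives $(T-m)^2\le G(1)^2+G(-1)^2$, whence $\E(T-m)^2\le2W^2s_n^2$. The second gives
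\[
|\E T-m|\le Wb_n+\|T-m\|_2\|\Delta_n(w)\|_2\le Wb_n+\sqrt2\,Ws_n\cdot\tfrac12Ws_n\le B_n.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:IR}]
Taking expectations in Algorithm~\ref{algo:IR} and using $\pi P=\pi$,
\[
\Law_{X_{n+1}}-\pi=(1-\epsilon)(\Law_{X_n}-\pi)P+\epsilon(\E\hth_n-\pi).
\]
By Lemma~\ref{lem:IS}, $d_{n+1}\le(1-\epsilon)d_n+\epsilon B_n$ for $n\ge1$. Iterating from $d_1\le1$ proves \eqref{eq:IRtv}.

For \eqref{eq:IRl2}, assume $|f|_\infty\le1$ and let $g=\epsilon\sum_{j\ge0}(1-\epsilon)^jP^jf$. Then $|g|_\infty\le1$, $\pi(g)=\pi(f)$ and $\epsilon f=g-(1-\epsilon)Pg$. The martingale differences
\[
D_k=g(X_k)-\E[g(X_k)\mid\F_{k-1}]=g(X_k)-(1-\epsilon)Pg(X_{k-1})-\epsilon\hth_{k-1}(g)
\]
are orthogonal, with $\E D_k^2\le1$. Summing over $k$ yields
\begin{multline}\label{eq:decomp}
\sum_{k=1}^n(f(X_k)-\pi(f))\\
=\frac1\epsilon\sum_{k=1}^nD_k+\frac{1-\epsilon}\epsilon\big(Pg(X_0)-Pg(X_n)\big)+\sum_{k=0}^{n-1}\big(\hth_k(g)-\pi(g)\big).
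\end{multline}
The three terms have $L^2$ norms at most $\sqrt n/\epsilon$, $2(1-\epsilon)/\epsilon$ and, by Lemma~\ref{lem:IS}, $2+\sqrt2\,W\sum_{k=1}^{n-1}s_k$. These add up to the bound in \eqref{eq:IRl2}.
\end{proof}

\subsection{An example on the constant}\label{sec:example}

The next example only explains why \eqref{eq:squared} differs from the bound printed in \cite{AW}. It is not used in any proof.

\begin{Example}\label{ex:constant}
Let $\X=\{-1,0,1\}$, $\pi=\frac12(\delta_{-1}+\delta_1)$, $P(x,\cdot)=\delta_x$ and $f(x)=x$. Let $\xi$ equal $-1,0,1$ with probabilities $\frac14,\frac12,\frac14$. Put $\Lambda=\pi$ if $\xi=0$, and $\Lambda=\frac23\delta_\xi+\frac13\delta_0$ otherwise. Take $Y_0=Y_1=1$ and, given $\xi$, let $Y_2,Y_3,\dots$ be independent with law $\Lambda$. Their common marginal law is $\pi_Y=\E\Lambda=(\frac5{12},\frac16,\frac5{12})$, so $W=\frac65$.

For $|h|_\infty\le1$,
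\[
\Lambda(h)=\pi(h)+\frac{h(1)-h(-1)}3\,\xi+\frac{h(0)-\pi(h)}3\,\xi^2 .
\]
Since $\xi$ and $\xi^2$ are uncorrelated, ${\rm Var}\,\Lambda(h)\le\frac49(\frac12+\frac14)=\frac13$. Almost surely $\hpi\to\Lambda$. Hence $b_n\to0$ and $\limsup B_n\le W^2/3=\frac{12}{25}$.

On the other hand, $g=f$ and $\hth_n(f)\to\xi$ almost surely. By \eqref{eq:decomp}, $\frac1n\sum_{k\le n}f(X_k)\to\xi$ in $L^2$, so the left side of \eqref{eq:squared} is $(\frac12+o(1))n$. With coefficients $80$, $64$, $1$, the right side would be at most $(\frac{12}{25}+o(1))n$, and the inequality would fail for large $n$. Fixing such an $n$ and replacing $Y_{n+1},Y_{n+2},\dots$ by independent draws from $\pi_Y$ gives a counterexample that also satisfies H1.
\end{Example}

\subsection{Multiple IRMCMC}

Let $\pi_0,\dots,\pi_m$ be probability measures with bounded densities $w_\ell=\dd\pi_\ell/\dd\pi_{\ell-1}$, and let $P_\ell$ be a Markov kernel that preserves $\pi_\ell$.

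\begin{Algo}[Multiple IRMCMC]\label{algo:mIR}
Run a Markov chain $\{X_n^{(0)}\}$ with kernel $P_0$. For $1\le\ell\le m$, update $\{X_n^{(\ell)}\}$ by Algorithm~\ref{algo:IR}, with kernel $P_\ell$, weight $w_\ell$ and auxiliary chain $\{X_n^{(\ell-1)}\}$. Given the joint past, all updates are independent.
\end{Algo}

\begin{Thm}\label{thm:mIR}
Suppose that $\{X_n^{(0)}\}$ satisfies H1 with respect to $\pi_0$. Then for $1\le\ell\le m$, $n\ge1$ and bounded $f$,
\[
\TV{\Law_{X_n^{(\ell)}}-\pi_\ell}\le\frac{C(1+\log n)^{\ell-1}}n,\qquad
\Big\|\sum_{k=1}^n\big(f(X_k^{(\ell)})-\pi_\ell(f)\big)\Big\|_2\le C|f|_\infty\sqrt n .
\]
\end{Thm}
\begin{proof}
Define $d_n^{(\ell)},b_n^{(\ell)},s_n^{(\ell)}$ from the chain $\{X_n^{(\ell)}\}$ and the measure $\pi_\ell$, and let $L_n=1+\log n$. Suppose that $b_n^{(\ell-1)}\le CL_n^{\ell-1}/n$ and $s_n^{(\ell-1)}\le C/\sqrt n$, as is the case for $\ell=1$. Then \eqref{eq:IRtv} and \eqref{eq:geom} give $d_n^{(\ell)}\le CL_n^{\ell-1}/n$, and \eqref{eq:IRl2} gives $s_n^{(\ell)}\le C/\sqrt n$. These are the two claims. Finally $b_n^{(\ell)}\le\frac2n\sum_{k\le n}d_k^{(\ell)}\le CL_n^\ell/n$, which continues the induction.
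\end{proof}

\section{Interacting tempering algorithm}\label{sec:IT}

Let $\alpha(x,z)=1\wedge\frac{w(z)}{w(x)}$, with $\alpha(x,z)=1$ when $w(x)=0$. For a probability measure $\theta$, define the Markov kernels
\[
K_\theta(x,A)=\one_A(x)+\int\alpha(x,z)\big(\one_A(z)-\one_A(x)\big)\theta(\dd z),\qquad
P_\theta=(1-\epsilon)P+\epsilon K_\theta .
\]
Thus $K_\theta$ proposes $z$ from $\theta$ and accepts it with probability $\alpha(x,z)$.

\begin{Algo}[IT]\label{algo:IT}
Choose $X_0$ and $X_1$ in any way. For $n\ge1$, given $\F_n$, draw $X_{n+1}$ from $P_{\hpi}(X_n,\cdot)$.
\end{Algo}

The measure $\pi(\dd x)\pi_Y(\dd z)\alpha(x,z)=(w(x)\wedge w(z))\,\pi_Y(\dd x)\pi_Y(\dd z)$ is symmetric. Hence $\pi K_{\pi_Y}=\pi$ and $\pi P_{\pi_Y}=\pi$.

\subsection{Convergence rate of IT algorithm}

Only half of H1 is needed.
\begin{itemize}
\item[\bf H2] $s_n^2\le C/n$ for all $n\ge1$.
\end{itemize}

\begin{Rem}
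Theorem 3 of \cite{AW} concerns continuous $f$ and has three hypotheses. Their A3 states that, for $|f|_\infty\le1$, $n\ge1$ and $x>0$,
\begin{equation}\label{eq:A3}
\PP\big(\sqrt n\,|\Delta_n(f)|>x\big)\le C\exp\Big(-\frac{x^2}{C\,{\rm Var}_{\pi_Y}(f)}\Big).
\end{equation}
Integrating against $2x\,\dd x$ gives $ns_n^2\le C^2$, which is H2. So Theorem~\ref{thm:IT} below contains theirs. We do not use their A4, that $w$ is continuous and $\pi_Y(w\le w(x))\le Cw(x)^2$, or their A5, that $P$ preserves continuity.
\end{Rem}

\begin{Rem}
H2 holds for every uniformly ergodic Markov chain, as one sees by expanding the square. In contrast, \eqref{eq:A3} fails whenever $\pi_Y$ has no atoms. Indeed, split $\X$ into $N\ge3$ sets of $\pi_Y$-measure $1/N$. One of them, $A$, has $\PP(Y_1\in A)\ge1/N$. With $f=\one_A$, $n=1$ and $x=\frac12$, \eqref{eq:A3} would give $1/N\le Ce^{-N/(4C)}$, which is false for large $N$.
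\end{Rem}

\begin{Thm}\label{thm:IT}
Let $\rho=1-\epsilon/W$. For Algorithm~\ref{algo:IT} and every $n\ge1$,
\begin{equation}\label{eq:ITrec}
d_{n+1}\le\rho\,d_n+2\epsilon\sqrt W\,s_n .
\end{equation}
Consequently, under H2, every bounded measurable $f$ satisfies
\[
|\E f(X_n)-\pi(f)|\le\frac{C|f|_\infty}{\sqrt n},\qquad n\ge1 .
\]
\end{Thm}

\begin{proof}
Fix $n$ and a set $A$, and write $\theta=\hpi$. On an enlarged probability space, take a maximal coupling of $X_n$ with $\pi$:
\[
X^*\sim\pi,\qquad\PP(X^*\ne X_n)\le d_n .
\]
(The measure $\lambda=\Law_{X_n}\wedge\pi$ has mass $1-d_n$. Set $X^*=X_n$ with probability $\frac{\dd\lambda}{\dd\Law_{X_n}}(X_n)$, and otherwise draw $X^*$ from $(\pi-\lambda)/d_n$.) Since $\pi(A)=\E P_{\pi_Y}(X^*,A)$,
\begin{multline}\label{eq:split}
\PP(X_{n+1}\in A)-\pi(A)\\
=\E\big[P_\theta(X_n,A)-P_\theta(X^*,A)\big]+\epsilon\,\E\big[K_\theta(X^*,A)-K_{\pi_Y}(X^*,A)\big].
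\end{multline}

As $\alpha(x,z)\ge w(z)/W$, we have $P_\theta(x,S)\ge\epsilon\,\theta(w\one_S)/W$ for every state $x$ and set $S$. Therefore, for all $x$ and $x'$,
\begin{align*}
P_\theta(x,A)-P_\theta(x',A)&=1-P_\theta(x,A^c)-P_\theta(x',A)\\
&\le1-\frac\epsilon W\,\theta(w)\le\rho+\frac\epsilon W|\Delta_n(w)| .
\end{align*}
The left side is zero when $x=x'$. So by \eqref{eq:range}, the first term on the right of \eqref{eq:split} is at most $\rho d_n+\epsilon s_n/2$. By Lemma~\ref{lem:K} below, the second is at most $\epsilon\sqrt{W/2}\,s_n$. Taking the supremum over $A$ and using $W\ge1$ proves \eqref{eq:ITrec}.

Iterating from $d_1\le1$ gives
\[
d_n\le\rho^{n-1}+2\epsilon\sqrt W\sum_{k=1}^{n-1}\rho^{n-1-k}s_k .
\]
Under H2 this is at most $C/\sqrt n$, by \eqref{eq:geom}.
\end{proof}

It remains to bound the error of the kernel at a point of law $\pi$.

\begin{Lem}\label{lem:K}
Let $X^*$ have law $\pi$ and any dependence on $Y_1,\dots,Y_n$. For every set $A$,
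\[
\E\big|K_{\hpi}(X^*,A)-K_{\pi_Y}(X^*,A)\big|\le\sqrt{W/2}\;s_n .
\]
\end{Lem}

\begin{proof}
If $w(x)>0$, then $\alpha(x,z)=\frac1{w(x)}\int_0^{w(x)}\one_{\{w(z)>t\}}\dd t$. By Fubini's theorem,
\[
K_{\hpi}(x,A)-K_{\pi_Y}(x,A)=\frac1{w(x)}\int_0^{w(x)}\Delta_n\big((\one_A-\one_A(x))\one_{\{w>t\}}\big)\,\dd t .
\]
The integrand is $\Delta_n(A\cap\{w>t\})$ if $x\notin A$, and $-\Delta_n(A^c\cap\{w>t\})$ if $x\in A$. By the Cauchy--Schwarz inequality in $t$, the right side is at most $\sqrt{R/w(x)}$ in absolute value, where
\[
R=\int_0^W\big[\Delta_n(A\cap\{w>t\})^2+\Delta_n(A^c\cap\{w>t\})^2\big]\dd t .
\]
By \eqref{eq:range} with $a=\frac12$, $\E R\le Ws_n^2/2$. Also $w(X^*)>0$ almost surely, and $\E[1/w(X^*)]=\pi_Y(w>0)\le1$. Hence
\[
\E\sqrt{R/w(X^*)}\le\big(\E R\cdot\E[1/w(X^*)]\big)^{1/2}\le\sqrt{W/2}\;s_n.\qedhere
\]
\end{proof}

\begin{Rem}
The exponent $\frac12$ cannot be improved under H2. Let $\pi=\pi_Y$ be uniform on $\{\pm1\}$, let $P(x,\cdot)=\pi$, and let $Y_1,Y_2,\dots$ be independent with $\E Y_j=j^{-1/2}$. Then $s_n^2\le5/n$, while $\E X_{n+1}=\frac\epsilon n\sum_{j\le n}j^{-1/2}\ge\epsilon/\sqrt n$.
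\end{Rem}

\begin{thebibliography}{99}

\bibitem{APSS} S.~Agapiou, O.~Papaspiliopoulos, D.~Sanz-Alonso and A.~M.~Stuart (2017). Importance sampling: intrinsic dimension and computational cost. {\it Statist. Sci.} 32, 405--431.

\bibitem{AJDD} C.~Andrieu, A.~Jasra, A.~Doucet and P.~Del Moral (2011). On nonlinear Markov chain Monte Carlo. {\it Bernoulli} 17, 987--1014.

\bibitem{A09} Y.~Atchad\'e (2009). Resampling from the past to improve on MCMC algorithms. {\it Far East J. Theor. Stat.} 27, 81--99.

\bibitem{AW} Y.~Atchad\'e and Y.~Wang (2015). On the convergence rates of some adaptive Markov chain Monte Carlo algorithms. {\it J. Appl. Probab.} 52, 811--825. Statements and numbering are quoted from arXiv:1207.6779.

\bibitem{B} W.~Barta (2014). Forgetting the starting distribution in finite interacting tempering. arXiv:1406.0547.

\bibitem{FMP} G.~Fort, E.~Moulines and P.~Priouret (2011). Convergence of adaptive and interacting Markov chain Monte Carlo algorithms. {\it Ann. Statist.} 39, 3262--3289.

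\bibitem{FMPV} G.~Fort, E.~Moulines, P.~Priouret and P.~Vandekerkhove (2014). A central limit theorem for adaptive and interacting Markov chains. {\it Bernoulli} 20, 457--485.

\bibitem{KZW} S.~C.~Kou, Q.~Zhou and W.~H.~Wong (2006). Equi-energy sampler with applications in statistical inference and statistical mechanics. {\it Ann. Statist.} 34, 1581--1619.

\bibitem{L} J.~S.~Liu (1996). Metropolized independent sampling with comparisons to rejection sampling and importance sampling. {\it Stat. Comput.} 6, 113--119.

\bibitem{MT} K.~L.~Mengersen and R.~L.~Tweedie (1996). Rates of convergence of the Hastings and Metropolis algorithms. {\it Ann. Statist.} 24, 101--121.

\bibitem{M} A.~Yu.~Mitrophanov (2005). Sensitivity and convergence of uniformly ergodic Markov chains. {\it J. Appl. Probab.} 42, 1003--1014.

\bibitem{PS} N.~S.~Pillai and A.~Smith (2013). Finite sample properties of adaptive Markov chains via curvature. arXiv:1309.6699.

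\bibitem{RS} D.~Rudolf and N.~Schweizer (2018). Perturbation theory for Markov chains via Wasserstein distance. {\it Bernoulli} 24, 2610--2639.

\end{thebibliography}

\end{document}
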